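# A Short Proof of Niño-Mora's Indexability Theorem for Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the main theorem of Niño-Mora (*Mathematics* 2021, *9*, 52) on finite-state semi-Markov restless bandits. It states that a project is indexable, and that an adaptive-greedy algorithm computes its index, if a connected lattice of policies has increasing resource consumption and contains an optimal policy for every resource price. It also gives a converse. We replace the original analysis of the achievable performance region by a single induction over the steps of the algorithm, quoting only the standard theory of Bellman's equations. The original paper treats two formulations of indexability as equivalent. We prove the whole theorem in the formulation that its proof uses, and the converse in both. In the other formulation the direct part is false, as a three-state example shows, and we determine exactly when it holds. The original application to setup delays is valid in both formulations.

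**Keywords:** restless bandits; Whittle index; indexability; adaptive-greedy algorithm; semi-Markov decision processes

## 1. Introduction

### 1.1. Background

A *restless bandit* is a stochastic project that can be engaged or rested, and whose state may change under either action. Whittle [1] proposed to rank its states by the resource price at which the two actions break even. Such an index exists only for projects called *indexable*. Niño-Mora [2–4] gave sufficient conditions for indexability, based on partial conservation laws, together with an *adaptive-greedy algorithm* for the index. See the review [5].

Those conditions can fail for projects with setup delays. This led to Theorem 1 of [6], which is our subject. Given a suitable family $\mathcal F$ of active sets, it asks only that resource consumption increase within $\mathcal F$, and that $\mathcal F$ contain an optimal policy at each price.

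### 1.2. Earlier Proof and Related Arguments

The proof in [6] studies the polygon of achievable resource–reward pairs. It shows that each upper vertex comes from exactly one member of $\mathcal F$, and that consecutive vertices come from nested sets. It then fills in the edges with chains and identifies the two end vertices. Finally, it invokes a geometric characterization of indexability and a geometric reading of the algorithm. We know of no different proof of the theorem.

Following optimal policies as the price moves is an established technique. It underlies the parametric simplex implementation in [7], the algorithm of Akbarzadeh and Mahajan [8] for projects known to be indexable, and the indexability test of Gast, Gaujal and Khun [9]. The last two search over all remaining states, whereas here the search is restricted by $\mathcal F$. For threshold policies in birth–death models, Larrañaga, Ayesta and Verloop [10] derive indexability from optimality and monotonicity hypotheses similar to those of [6].

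The definition of indexability is sensitive to ties between optimal policies. This is discussed in [9], and Liu and Jia [11] also distinguish weak and strong forms.

### 1.3. Contributions

Our proof compares the current active set with *every* member of $\mathcal F$ that consumes more, and takes the highest break-even price. This is the gift-wrapping step for convex hulls [12]. The key observation is that the highest price is attained by adding a single state, so the algorithm finds it. Indexability, monotonicity of the output and correctness under every tie-breaking rule then follow together. No uniqueness, nesting or interpolation argument for vertices is needed. The elementary facts shared with [6] are derived again below.

One qualification is unavoidable. Section 3.1 of [6] defines indexability by a sign condition, while the proof in its Section 3.4 establishes a chain condition. The two differ in degenerate cases, and **the direct part of the theorem is false if the sign condition is read literally** (Example 1). We therefore prove it with the chain condition. We also prove the sign condition among $\mathcal F$-policies, and give a necessary and sufficient criterion for it among all policies (Proposition 1).

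### 1.4. Structure of the Paper and Notation

Section 2 sets up the model. Section 3 states and proves the theorem. Section 4 deals with ties, Section 5 treats setup delays, and Section 6 concludes.

The symbol $\subset$ denotes strict inclusion, and $S+y$ stands for $S\cup\{y\}$ with $y\notin S$. For vectors, $\mathbf u\lneq\mathbf v$ means that $\mathbf u\le\mathbf v$ componentwise and $\mathbf u\ne\mathbf v$.

## 2. Restless Bandit Model and Indexability

### 2.1. Performance Metrics

The project has a finite state space $\mathcal Y$ and two actions, $1$ (engage) and $0$ (rest). Taking action $a$ in state $y$ starts a stage with expected discounted reward $R_y^a$ and resource consumption $Q_y^a\ge0$. The discounted transition transforms satisfy $\phi_{yz}^a\ge0$ and $\sum_z\phi_{yz}^a\le\beta<1$. Let $C\subseteq\mathcal Y$ be the set of controllable states, with $N=|C|\ge1$. As in [6], the project is rested outside $C$.

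We identify a stationary deterministic policy with its *active set* $S\subseteq C$. Write $\mathbf R^S$, $\mathbf Q^S$ and $\Phi^S$ for the data of the actions that it selects. Its total discounted reward and resource vectors are

$$
\mathbf F^S=(I-\Phi^S)^{-1}\mathbf R^S,\qquad \mathbf G^S=(I-\Phi^S)^{-1}\mathbf Q^S .
$$

Fix an initial distribution $p$ with all $p_y>0$, and put $F^S=\sum_yp_yF_y^S$ and $G^S=\sum_yp_yG_y^S$. The *marginal reward* and *marginal work* metrics are

$$
f_y^S=R_y^1-R_y^0+\sum_z(\phi_{yz}^1-\phi_{yz}^0)F_z^S,\qquad
g_y^S=Q_y^1-Q_y^0+\sum_z(\phi_{yz}^1-\phi_{yz}^0)G_z^S .
$$

When $g_y^S\neq0$, put $\lambda_y^S=f_y^S/g_y^S$.

### 2.2. Optimal Policies at a Given Price

At price $\lambda\in\mathbb R$, one maximizes reward minus $\lambda$ times consumption. A policy is *optimal* if it does so from every initial state. We use the following standard result ([13], Chapters 6 and 11). The optimal values satisfy

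$$
V_y^*(\lambda)=\max_a\Big\{R_y^a-\lambda Q_y^a+\sum_z\phi_{yz}^aV_z^*(\lambda)\Big\},\tag{1}
$$

and a stationary deterministic policy is optimal if and only if it selects a maximizing action in every state.

For $y\in C$, let $\Delta_y(\lambda)$ be the term for $a=1$ in (1) minus the term for $a=0$. Then $S$ is optimal at $\lambda$ if and only if

$$
\underline S(\lambda):=\{y:\Delta_y(\lambda)>0\}\ \subseteq\ S\ \subseteq\ \{y:\Delta_y(\lambda)\ge0\}=:\overline S(\lambda).\tag{2}
$$

In particular, if $S$ and $T$ are optimal, so is every set between $S\cap T$ and $S\cup T$.

Say that $T$ *beats* $S$ at $\lambda$ if $F^T-\lambda G^T>F^S-\lambda G^S$, and *ties* with $S$ if equality holds. Since an optimal set exists and $p>0$, a set is optimal exactly when no set beats it.

### 2.3. Two Formulations of Indexability

**Definition 1.** Let $\lambda^*:C\to\mathbb R$.

(a) The project is *chain-indexable* with index $\lambda^*$ if $C$ can be listed as $y_1,\dots,y_N$, with $\lambda^*_{y_1}\ge\dots\ge\lambda^*_{y_N}$, so that the sets $S^k=\{y_1,\dots,y_k\}$ satisfy $G^{S^0}<\dots<G^{S^N}$ and

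$$
S^k\text{ is optimal whenever }\lambda^*_{y_{k+1}}\le\lambda\le\lambda^*_{y_k},\qquad 0\le k\le N.\tag{3}
$$

Here $\lambda^*_{y_0}=+\infty$ and $\lambda^*_{y_{N+1}}=-\infty$.

(b) The project is *strictly indexable* with index $\lambda^*$ if $\operatorname{sgn}\Delta_y(\lambda)=\operatorname{sgn}(\lambda_y^*-\lambda)$ for all $y\in C$ and $\lambda\in\mathbb R$.

Part (a) says that the points $(G^{S^k},F^{S^k})$ trace the upper boundary of the achievable region from left to right, with the index values as slopes. This is the formulation used in the proof in [6]. It implies that engaging in $y$ is optimal for $\lambda\le\lambda_y^*$ and that resting is optimal for $\lambda\ge\lambda_y^*$. Part (b) is the definition in Section 3.1 of [6]. It also forbids $\Delta_y$ to vanish at any other price.

## 3. Indexability Conditions and Adaptive-Greedy Algorithm

### 3.1. Statement of the Theorem

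An *$\mathcal F$-policy* is one whose active set lies in a given family $\mathcal F$ of subsets of $C$. The requirements on $\mathcal F$ are those of [6].

**Assumption 1.**

(i) $\emptyset,C\in\mathcal F$.

(ii) If $S\subset T$ are in $\mathcal F$, then $S+y\in\mathcal F$ and $T\setminus\{z\}\in\mathcal F$ for some $y,z\in T\setminus S$.

(iii) $\mathcal F$ is closed under union and intersection.

**Algorithm $\mathrm{AG}_{\mathcal F}$.** Start from $S^0=\emptyset$. For $k=1,\dots,N$, choose $y_k$ to maximize $\lambda_y^{S^{k-1}}$ over the states $y\notin S^{k-1}$ with $S^{k-1}+y\in\mathcal F$. Set $\lambda^*_{y_k}=\lambda_{y_k}^{S^{k-1}}$ and $S^k=S^{k-1}+y_k$. Ties may be broken in any way.

**Theorem 1** (Niño-Mora [6]).

(a) *Let $\mathcal F$ satisfy Assumption 1, and suppose that the following two conditions hold.*

- (i) *For $S\in\mathcal F$ and $y\in C$,*
$$
g_y^S>0\quad\text{whenever } S\mathbin{\triangle}\{y\}\in\mathcal F;\tag{4}
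$$
*equivalently,*
$$
\mathbf G^S\lneq\mathbf G^T\quad\text{whenever } S\subset T\text{ are in }\mathcal F.\tag{5}
$$
- (ii) *At every price, some $\mathcal F$-policy is optimal.*

*Then every run of $\mathrm{AG}_{\mathcal F}$ produces non-increasing values, and the project is chain-indexable with the chain and index that the run computes.*

(b) *If the project is chain-indexable or strictly indexable, then* (i) *and* (ii) *hold for some family $\mathcal F=\{S^0,\dots,S^N\}$ with $\emptyset=S^0\subset\dots\subset S^N=C$.*

### 3.2. Proving Theorem 1: Highest Break-Even Price Approach

We need the familiar policy-difference identity (cf. [3,4]). Let $\mathbf x_y^S$ be column $y$ of $(I-\Phi^S)^{-1}=\sum_{t\ge0}(\Phi^S)^t$. This vector is non-negative and nonzero.

**Lemma 1.** *For $S\subseteq T\subseteq C$,*

$$
\mathbf G^T-\mathbf G^S=\sum_{y\in T\setminus S}g_y^S\,\mathbf x_y^T=\sum_{y\in T\setminus S}g_y^T\,\mathbf x_y^S .\tag{6}
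$$

*The same holds with $\mathbf F,f$ in place of $\mathbf G,g$.*

**Proof.** We have

$$
(I-\Phi^T)(\mathbf G^T-\mathbf G^S)=(\mathbf Q^T+\Phi^T\mathbf G^S)-(\mathbf Q^S+\Phi^S\mathbf G^S).
$$

Entry $y$ of the right side is $g_y^S$ for $y\in T\setminus S$, and zero otherwise. This gives the first equality. The same computation with $S$ and $T$ interchanged gives the second, and rewards are handled identically. □

In particular, for $T=S+y$,

$$
g_y^S>0\iff g_y^T>0\iff\mathbf G^S\lneq\mathbf G^T\iff G^S<G^T,\tag{7}
$$

and in that case

$$
\lambda_y^S=\frac{F^T-F^S}{G^T-G^S}.\tag{8}
$$

**Proof of Theorem 1.** (a) By Assumption 1(ii), nested members of $\mathcal F$ are joined by one-state additions within $\mathcal F$. So (7) shows that (4) and (5) are equivalent. By condition (ii), a set is optimal as soon as no member of $\mathcal F$ beats it. By (5), $\emptyset$ consumes strictly less than every other member, so it is optimal at all large prices.

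Suppose that the algorithm has reached a set $S\ne C$ that is optimal at some price $\nu$. For each $U\in\mathcal F$ with $G^U>G^S$, such as $U=C$, consider the break-even price

$$
\sigma(U)=\frac{F^U-F^S}{G^U-G^S}.
$$

Let $\mu=\sigma(T)$ be the largest of these. Since $T$ does not beat $S$ at $\nu$, we have $\mu\le\nu$.

No $U\in\mathcal F$ beats $S$ at a price $\lambda\in[\mu,\nu]$. If $G^U>G^S$, this is because $\lambda\ge\sigma(U)$. If $G^U\le G^S$, it is because $U$ does not beat $S$ at $\nu$, and lowering the price does not favor $U$. Hence $S$ is optimal on $[\mu,\nu]$, and $T$ is optimal at $\mu$.

By (5), $T\not\subseteq S$. Applying Assumption 1 to $S\subset S\cup T$ gives $y\in T\setminus S$ with $S+y\in\mathcal F$. By (2), this set is optimal at $\mu$, so $\sigma(S+y)=\mu$. By (8), every candidate $z$ of the algorithm has $\lambda_z^S=\sigma(S+z)\le\mu$. Therefore the algorithm outputs $\mu$. Whichever maximizer it selects, its next set ties with $S$ at $\mu$, and so is optimal there.

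Apply this step repeatedly, first with $\nu$ arbitrarily large and then with $\nu$ equal to the previous output. The outputs are non-increasing, consumption increases strictly, and (3) holds for $k<N$. Finally, $C$ is optimal at the last output. It consumes the most in $\mathcal F$, so it stays optimal at all lower prices.

(b) For a chain-indexable project, take the chain in Definition 1. Condition (i) follows from (7), and (ii) from (3). It remains to construct such a chain for a strictly indexable project.

Suppose that $S=S^k\neq C$ consists of $k$ states of largest index. Let $\mu$ be the largest index outside $S$, and put $T=\{y:\lambda_y^*\ge\mu\}\supset S$. By (2), both $S$ and $T$ are optimal at $\mu$, while only $T$ is optimal just below $\mu$. Hence $G^T>G^S$. By (6), some $y\in T\setminus S$ has $g_y^S>0$. Take it as $y_{k+1}$, noting that its index is $\mu$.

The resulting list is sorted by index, so (2) gives (3). Consumption increases strictly along it by (7). □

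**Remark 1.** Besides $\emptyset,C\in\mathcal F$, part (a) used only an exchange property: if $S,T\in\mathcal F$ and $T\not\subseteq S$, then $S+y\in\mathcal F$ for some $y\in T\setminus S$. It therefore holds for every *antimatroid* [14] on $C$, without closure under intersection. The step in part (b) is the usual argument for a short path to the sink of a unique sink orientation (cf. [15]).

## 4. When Is the Project Strictly Indexable?

The hypotheses of Theorem 1(a) do not imply strict indexability, even in discrete time with $Q_y^a=a$.

**Example 1.** Take $\mathcal Y=C=\{1,2,3\}$, one-period stages, $\beta=2/3$ and $Q_y^a=a$. The active rewards are $(1,0,1)$, and the passive rewards are zero. States 1 and 2 are absorbing under both actions. From state 3, resting leads to state 1 and engaging leads to state 2.

Then $V_1^*=3(1-\lambda)^+$ and $V_2^*=3(-\lambda)^+$. Hence $\Delta_1=1-\lambda$, $\Delta_2=-\lambda$, and

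$$
\Delta_3=1-\lambda+\tfrac23(V_2^*-V_1^*)=
\begin{cases}-1-\lambda,&\lambda\le0,\\ -|1-\lambda|,&\lambda\ge0.\end{cases}
$$

The members of $\mathcal F=\{\emptyset,\{1\},\{1,2\},\{1,2,3\}\}$ are optimal on $[1,\infty)$, $[0,1]$, $[-1,0]$ and $(-\infty,-1]$, respectively. Also $g_1^\emptyset=g_2^{\{1\}}=g_3^{\{1,2\}}=1$. By (7), all hypotheses of Theorem 1(a) hold.

Yet engaging in state 3 is optimal at $\lambda=1$ and is not optimal at $\lambda=0$. The project is therefore not strictly indexable.

The failure comes from optimal policies outside $\mathcal F$. The next result shows that there is no other obstruction.

**Proposition 1.** *Assume the hypotheses of Theorem 1(a), and let $\lambda^*$ be the output of $\mathrm{AG}_{\mathcal F}$.*

(a) *At price $\lambda$, some optimal $\mathcal F$-policy engages in $y\in C$ if and only if $\lambda\le\lambda_y^*$. Some optimal $\mathcal F$-policy rests there if and only if $\lambda\ge\lambda_y^*$.*

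(b) *The project is strictly indexable if and only if $\underline S(\lambda),\overline S(\lambda)\in\mathcal F$ for all $\lambda$. Its index is then $\lambda^*$.*

(c) *The criterion in* (b) *holds if no two of the functions $\Delta_y$ have a common zero.*

**Proof.** (a) Put $A=\{y:\lambda_y^*>\lambda\}$ and $B=\{y:\lambda_y^*\ge\lambda\}$. Both belong to the computed chain. By (3), $A$ is optimal at $\lambda$ and just above it, and $B$ is optimal at $\lambda$ and just below it.

Let $T\in\mathcal F$ be optimal at $\lambda$. Then $A\cap T$ and $B\cup T$ lie in $\mathcal F$ and are optimal at $\lambda$. By (5), if $A\cap T\ne A$, then $A\cap T$ beats $A$ above $\lambda$. Likewise, if $B\cup T\ne B$, then $B\cup T$ beats $B$ below $\lambda$. Both are impossible, so $A\subseteq T\subseteq B$, which proves (a).

(b) If the smallest and largest optimal sets lie in $\mathcal F$, these inclusions force $\underline S(\lambda)=A$ and $\overline S(\lambda)=B$. This is strict indexability with index $\lambda^*$.

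Conversely, $S^{k-1}$ and $S^k$ are both optimal at $\lambda^*_{y_k}$, so $\Delta_{y_k}(\lambda^*_{y_k})=0$. A strictly indexable project must therefore have index $\lambda^*$. Then $\underline S(\lambda)=A$ and $\overline S(\lambda)=B$ belong to $\mathcal F$.

(c) By (2), each price has at most two optimal sets. At $\lambda^*_{y_k}$ these are $S^{k-1}$ and $S^k$. Any other price is interior to the interval (3) of some $S^k$.

If $T$ is optimal at such a price, its affine objective touches that of $S^k$ from below at an interior point, so the two objectives coincide. Thus $T$ is also optimal at a finite endpoint of the interval, and so belongs to the chain. Hence all optimal sets lie in $\mathcal F$. □

## 5. Application to Projects with Setup Penalties

We finally show that the model motivating [6] is strictly indexable, so that Example 1 does not affect it.

Consider a classic project with finitely many states $i$, rewards $R_i$ and transition probabilities $p_{ij}$. It has setup costs $c_i\ge0$ and setup delay transforms $\phi_i\in(0,1]$. As in [6], all rewards are non-negative unless $\phi_i=1$ for every $i$. Its restless reformulation has states $(a^-,i)$, where $a^-$ is the previous action, and the following data.

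| State and action | Reward | Resource | Transition transform |
|---|---|---|---|
| $(a^-,i)$, rest | $0$ | $0$ | $\beta$ to $(0,i)$ |
| $(1,i)$, engage | $R_i$ | $1$ | $\beta p_{ij}$ to $(1,j)$ |
| $(0,i)$, engage | $\phi_iR_i-c_i$ | $\phi_i+\frac{1-\phi_i}{1-\beta}$ | $\phi_i\beta p_{ij}$ to $(1,j)$ |

Let $\mathcal F$ consist of the sets $S$ for which $(0,i)\in S$ implies $(1,i)\in S$. These are the down-sets of a partial order, so Assumption 1 holds.

**Proposition 2** (cf. [6], Proposition 1). *This project is strictly indexable, $\mathcal F$ contains an optimal policy at every price, and $\mathrm{AG}_{\mathcal F}$ computes the index.*

**Proof.** Let $S\in\mathcal F$ and $y=(a^-,i)\notin S$. Then $(0,i)\notin S$, so $G^S_{(0,i)}=0$ and $g_y^S\ge Q_y^1>0$. By (7), condition (i) holds.

Let $W_i=R_i-\lambda+\beta\sum_jp_{ij}V^*_{(1,j)}(\lambda)$. The table gives

$$
\Delta_{(1,i)}(\lambda)-\Delta_{(0,i)}(\lambda)=c_i+(1-\phi_i)\Big(W_i+\frac{\lambda}{1-\beta}\Big).
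$$

If $\phi_i<1$, rewards are non-negative, and engaging forever shows that $W_i\ge-\lambda/(1-\beta)$. The difference is therefore always non-negative, so $\underline S(\lambda),\overline S(\lambda)\in\mathcal F$. This gives both condition (ii) and the criterion in Proposition 1(b). □

## 6. Conclusions

The direct part of the theorem of [6] reduces to one exchange step: if a policy in $\mathcal F$ that consumes more ties with the current optimal set, then so does a one-state extension in $\mathcal F$. The converse reduces to choosing a positive term in the policy-difference identity. Uniqueness of the break-even price among all policies is a separate matter, settled by Proposition 1.
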